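# One Predictor for Many Functionals: The Limits of the Plug-in Property

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor tuned for accuracy usually gives biased plug-in estimates of linear functionals, while a predictor undersmoothed to remove this bias is less accurate. Bickel and Ritov (2003) asked when a single estimator can serve both purposes. They showed that it can for distribution functions and cannot for all bounded functionals. We study an arbitrary family of linear functionals, and ask only that each one be estimated well separately. In Gaussian regression, we determine up to universal constants the trade-off between prediction error and plug-in error for methods that correct a black-box predictor that may have seen the data. The trade-off is a localized Gaussian width, and a fit with greedily selected constraints attains it. We then prove a converse for all estimators. If a family admits rate-optimal prediction and root-$n$ plug-ins in every model, then its convex hull has metric entropy $O(\delta^{-2})$. This condition is sufficient up to logarithmic factors, and no condition on the order of the entropy can close that gap. For classes of sets the answer is exact: the property holds for all covariate distributions and all models if and only if the VC dimension is finite.

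## 1 Introduction

A fitted predictor is often asked many questions after it has been trained. Subgroup means, means under covariate shift, and values of treatment policies are all linear functionals $\langle v,f^\star\rangle$ of a regression function $f^\star$. The simplest estimate substitutes a fitted $\hat f$, but the regularization that makes $\hat f$ a good predictor also biases this plug-in. For one functional, the bias can be removed at little cost to prediction, for example by targeting [22]. For many functionals, every correction adds noise to $\hat f$, and the two goals compete.

Bickel and Ritov [3] say that an estimator has the *plug-in property* if it attains the minimax rate for $f^\star$ and also gives root-$n$ plug-ins for a family $V$ of functionals. They constructed such estimators for indicators of quadrants and ruled them out for the family of all bounded functions. Later work added many positive examples. To our knowledge, no necessary condition was known for a general family, nor was the best attainable error when the property fails.

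The difficulty is that no single functional is hard. Each $\langle v,f^\star\rangle$ has an unbiased root-$n$ estimate, however large $V$ is. Moreover, a user who asks one question needs only that answer to be accurate, so lower bounds for the supremum of an empirical process do not apply. Any obstruction must come from requiring all answers to be read from one accurate function.

We first study methods that correct a black-box predictor $f_0$ with error at most $\varepsilon$. The black box may have been trained on the same data, which is often impossible to rule out for a pretrained model. Our correction is built from the program

$$
\min_{f,\,s}\ \Big\{s^2+\kappa^2\|f-f_0\|^2:\ \big|\text{estimated plug-in error of } f \text{ for } w\big|\le s\ \text{ for all } w\in W\Big\},\tag{1}
$$

where $W\subset V$ is finite (Section 3). In Gaussian regression, this correction is optimal up to universal constants for every family $V$, including when the prediction error is allowed to be much larger than $\varepsilon$ (Theorem 1).

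We then allow arbitrary estimators, which may know the model and split the sample. If the plug-in property holds in every model, the absolutely convex hull of $V$ must have entropy $O(\delta^{-2})$ (Theorem 2). This locates the boundary between the two cases of Bickel and Ritov up to logarithmic factors. It gives necessary and sufficient conditions for classes of sets, kernel balls, and Sobolev classes (Section 5).

**Related work.** Positive results are known for kernel estimators [11, 12], nonparametric maximum likelihood [19], and the Grenander estimator [18]. The results in [11] reach some pregaussian classes that are not Donsker. Our sufficient condition also covers families whose Gaussian process is unbounded, but our main contributions are the lower bounds and the matching trade-off.

In machine learning, multiaccuracy [15] and universal adaptability [16] post-process one predictor for many target means. Hu, Peale, and Reingold [14] characterize the sample complexity of accuracy that is *uniform* over $V$, up to polynomial factors in the accuracy and without a constraint on prediction error. Our black-box formulation resembles the structure-agnostic framework of [2], without the independence of the pilot estimate.

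Lower bounds for competing losses are known for global and pointwise risk [5] and for bias and variance [9]. Han [13] proves a lower bound for a single plug-in estimator of Lipschitz symmetric properties, also with the supremum over functionals outside the expectation. These results concern particular models and families.

## 2 Background

### 2.1 Regression Experiments

Let $\mathcal H$ be a real separable Hilbert space, and let $V$ be a nonempty subset of its unit ball. We consider two experiments.

In the *Gaussian experiment*, we observe

$$Z(u)=\langle u,f^\star\rangle+n^{-1/2}\xi(u),\qquad u\in\mathcal H,$$

where $\xi$ is isonormal, meaning centered Gaussian with $\mathbb E\,\xi(u)\xi(u')=\langle u,u'\rangle$. This covers the white noise model and fixed-design regression with Gaussian errors.

In the *sampling experiment*, $\mathcal H=L_2(P)$ for a known distribution $P$ on a standard Borel space, and $|v|\le1$ for all $v\in V$. We observe $n$ i.i.d. pairs with $X_i\sim P$, $Y_i\in\{-1,1\}$, and $\mathbb E[Y_i\mid X_i]=f^\star(X_i)$. Here we set $Z(u)=n^{-1}\sum_i u(X_i)Y_i$.

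In both experiments, $Z(u)$ is unbiased for $\langle u,f^\star\rangle$ with variance at most $\|u\|^2/n$. The law $\mathbb P_f$ of the data satisfies

$$\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_0)\le n\|f\|^2.\tag{2}$$

In the sampling experiment, this holds because the $\chi^2$-divergence for one observation is $\|f\|^2$.

### 2.2 The Plug-in Property

We measure an estimator at $f^\star$ by

$$
\mathsf{Pred}=\big(\mathbb E\|\hat f-f^\star\|^2\big)^{1/2},\qquad
\mathsf{Plug}=\sup_{v\in V}\big(\mathbb E\langle v,\hat f-f^\star\rangle^2\big)^{1/2}.
$$

A *model* is a bounded set $\mathcal F$ of possible regression functions. Its minimax rate is $\varepsilon_n=\inf_{\hat f}\sup_{\mathcal F}\mathsf{Pred}$. The pair $(\mathcal F,V)$ has the *plug-in property* if some sequence of estimators satisfies

$$\sup_{\mathcal F}\mathsf{Pred}=O(\varepsilon_n)\qquad\text{and}\qquad\sup_{\mathcal F}\mathsf{Plug}=O(n^{-1/2}).$$

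We call $V$ *universal* if this holds for every model.

Replacing $V$ by its absolutely convex hull $\bar V=\operatorname{conv}(V\cup-V)$ does not change $\mathsf{Plug}$. We write $H(\delta)$ for the logarithm of the smallest number of closed $\delta$-balls with centers in $\bar V$ that cover $\bar V$.

## 3 Constrained Correction Framework

We work here in the Gaussian experiment. An *$\varepsilon$-pilot* at $f^\star$ is a random element $f_0$ with $\|f_0-f^\star\|\le\varepsilon$ almost surely. Its joint distribution with the data is arbitrary. A *correction* is a measurable map $(f_0,Z)\mapsto\hat f$. The best plug-in error available at prediction error $\rho$ is

$$R_n(\varepsilon,\rho)=\inf\big\{\sup\mathsf{Plug}:\ \sup\mathsf{Pred}\le\rho\big\}.$$

The infimum is over corrections, and both suprema are over all $f^\star\in\mathcal H$ and all $\varepsilon$-pilots.

Fix $\kappa>0$ and a finite $W\subset V$. For a linear functional $z$, define

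$$
(h_W(z),s_W(z))=\operatorname*{argmin}_{h\in\mathcal H,\ s\ge0}\Big\{s^2+\kappa^2\|h\|^2:\ |z(w)-\langle w,h\rangle|\le s\ \text{ for all }w\in W\Big\},\tag{3}
$$

and let $\Phi_W(z)$ be the optimal value. The solution is unique, continuous and positively homogeneous in $z$, with $h_W(z)\in\operatorname{span}W$.

We identify $f\in\mathcal H$ with the functional $\langle\cdot,f\rangle$. Taking $z=Z-f_0$ then gives program (1). Our correction is

$$\hat f=f_0+\mathbb E'\,h_W\big(Z-f_0+n^{-1/2}\xi'\big),\tag{4}$$

where $\mathbb E'$ averages over an independent isonormal process $\xi'$.

**Connections to existing methods.** Cai et al. [6] impose the estimated first-order error of one functional as a constraint in model fitting. The inequality constraints in (3) have the form used by the Dantzig selector [7]. We choose $W$ by a cutting-plane argument like that of [20], applied to pure noise and in expectation. The averaging in (4) is randomized smoothing [8], used here to remove the effect of dependence between the pilot and the data.

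## 4 Optimal Trade-offs

Our results have two parts. Section 4.1 determines $R_n$, and Section 4.2 treats all estimators. Section 4.3 explains the arguments, and the appendices give complete proofs.

### 4.1 The Trade-off for Black-box Corrections

For a finite $W$, let $\bar W$ be its absolutely convex hull. Define

$$
G(k,t)=\sup_{W\subset V,\ |W|\le e^k}\ \mathbb E\max_{u\in\bar W}\big\{\xi(u)-t\|u\|\big\}.\tag{5}
$$

The accuracy of the pilot will determine $k$, and the allowed prediction error will determine $t$.

**Theorem 1 (Black-box corrections).** *Consider the Gaussian experiment with any family $V$. Write $r=\sqrt n\,\varepsilon$ and $t=\sqrt n\,\rho$, and suppose $1\le r\le t$.*

*(a) (Upper bound.) If $t\le e^{r^2}$, then*

$$\sqrt n\,R_n(\varepsilon,4\rho)\le7\big(1+G(4r^2,t)\big).$$

*The bound is attained by (4), with $W$ and $\kappa$ depending only on $(V,n,\varepsilon,\rho)$.*

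*(b) (Lower bound.)*

$$\sqrt n\,R_n(\varepsilon,\rho)\ge\tfrac18\big(G(4r^2,8t)-3\big).$$

The two bounds agree up to universal constants in the two errors and an additive term of the parametric order $n^{-1/2}$. The restriction in (a) holds, for example, if $\rho\le1$ and $n\varepsilon^2\ge\frac12\log n$.

In particular, root-$n$ corrections that lose only a constant factor in prediction exist at every pilot accuracy if and only if

$$\sup_{k\ge1}G(k,A\sqrt k)<\infty\quad\text{for some }A<\infty.\tag{6}$$

Apply the theorem with $t$ proportional to $r$, and return the pilot unchanged when $r$ is bounded.

### 4.2 A Converse for All Estimators

Theorem 1(b) uses pilots that depend on the data. The converse below makes no assumption about how the estimator is constructed.

**Theorem 2 (Universal families).**

*(a) (Necessity.) In either experiment, if $V$ is universal, then $H(\delta)=O(\delta^{-2})$ as $\delta\to0$. If this entropy bound fails, the plug-in property fails in some compact, convex, symmetric model.*

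*(b) (Sufficiency.) In the Gaussian experiment, (6) implies that $V$ is universal.*

*(c) (The critical order.) In the Gaussian experiment, there are two families with $H(\delta)\asymp\delta^{-2}$ of which exactly one is universal.*

Dudley's inequality [4] gives

$$G(k,t)\le G(k,0)\le C\int_0^1\sqrt{\min\{k+2,\,H(\delta)\}}\,d\delta.\tag{7}$$

Thus $H(\delta)=O(\delta^{-2}\log^{-a}(1/\delta))$ with $a>2$ implies (6), and the necessary condition is sharp up to logarithmic factors. Part (c) shows that the order of $H$ cannot decide every case.

Part (a) and (7) also limit what knowledge of the model and sample splitting can gain. For any universal family, a black-box correction already achieves prediction error $4\varepsilon$ and plug-in error $O(n^{-1/2}\log(en\varepsilon^2))$ whenever $n\varepsilon^2\ge1$.

### 4.3 Main Ideas and Proof Sketch

Take $n=1$. The upper bound rests on the fact that a violated constraint is costly. Adding $v$ to $W$ raises $\Phi_W$ by at least a multiple of the squared violation, while $G$ bounds the total increase. A finite $W$ therefore makes the expected violation on pure noise tiny for every $v\in V$, even when $W$ is far from being a net of $V$. After smoothing, a shift of length $r$ inflates this violation by a factor of at most $e^{r^2/2}$.

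For the lower bound, consider the set of observations on which a correction answers one question badly. A data-dependent pilot can move the observation by a distance $r$, so the whole $r$-neighborhood of this set must be unlikely. Gaussian isoperimetry then makes the set itself exponentially unlikely. A guarantee for each functional thus becomes a simultaneous guarantee for $e^{4r^2}$ of them.

For Theorem 2(a), we place a packing of $\bar V$ inside the model. Small bias along $V$ keeps the *means* of the estimator separated on this packing. Small prediction error makes these means recoverable from a few independent runs. Fano's inequality then bounds the size of the packing.

## 5 Examples

The positive example of Bickel and Ritov is a class of sets. Our first corollary identifies all classes of sets that behave in this way for every distribution. Its new content is the necessity of finite VC dimension.

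**Corollary 1 (Classes of sets).** *Let $V$ consist of the indicators of a countable class of measurable sets. In the sampling experiment, $V$ is universal for every $P$ if and only if the class has finite VC dimension.*

The remaining examples concern the Gaussian experiment. Coordinates refer to a fixed orthonormal basis $(\phi_j)$.

**Corollary 2 (Kernel balls).** *Let $V=\{v:\sum_jv_j^2/\mu_j\le1\}$, where $1\ge\mu_1\ge\mu_2\ge\dots>0$. Then $V$ is universal if and only if $\mu_j=O(1/j)$.*

Such a ball is pregaussian only if $\sum_j\mu_j<\infty$. Donsker and pregaussian conditions are therefore not necessary.

**Corollary 3 (Rates beyond the threshold).** *Suppose $H(\delta)\asymp\delta^{-p}$ with $p>2$, and fix $A\ge4$. Uniformly over $n\varepsilon^2\ge1$,*

$$R_n(\varepsilon,A\varepsilon)\asymp\varepsilon^{1-2/p}\,n^{-1/p}.$$

*The lower bound holds even for the deterministic pilot $f_0=0$.*

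**Corollary 4 (Optimality of undersmoothing).** *Let $\mathcal F=\{f:\sum_jj^{2\alpha/d}f_j^2\le1\}$ and $V=\{v:\sum_jj^{2\gamma/d}v_j^2\le1\}$ be Sobolev balls in dimension $d$, with $\alpha>0$ and $\gamma\ge0$. For $\rho\ge2n^{-\alpha/(2\alpha+d)}$,*

$$\inf\Big\{\sup_{\mathcal F}\mathsf{Plug}:\ \sup_{\mathcal F}\mathsf{Pred}\le\rho\Big\}\asymp n^{-1/2}+(n\rho^2)^{-(\alpha+\gamma)/d},$$

*where the infimum is over all estimators.*

The minimax rate of this model is of order $n^{-\alpha/(2\alpha+d)}$ [21], so the plug-in property holds exactly when $\gamma\ge d/2$. Below this threshold, no estimator improves on the rate of an undersmoothed projection.

## 6 Discussion

For black-box corrections in Gaussian regression, the width (5) determines the cost of answering many linear questions from one predictor. For arbitrary estimators, the entropy order $\delta^{-2}$ is a barrier even when each question only needs to be answered well on its own.

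Our results have three limitations. First, we do not show that (6) is necessary for estimators that split the sample or know the model. For those estimators, we have no exact criterion for a general family within logarithmic factors of the critical entropy. Second, Theorem 1 assumes Gaussian noise, and our sampling results assume a known $P$. The lower bounds remain valid when $P$ is unknown. Third, $W$ may have exponentially many elements in $n\varepsilon^2$, so we make no claim of computational efficiency.

## Appendix A Proof of Theorem 1

Section A.1 selects the constraints, and Sections A.2 and A.3 prove the two bounds. Multiplying $f^\star$, $f_0$, and $Z$ by $\sqrt n$, we take $n=1$, $\varepsilon=r$, and $\rho=t$.

We use two facts about a standard Gaussian vector $g$ [4].

- A 1-Lipschitz function of $g$ has variance at most 1. Its mean is therefore within 1 of any median.
- If $\mathbb P(g\in C)\ge1/2$, then $\mathbb P(\operatorname{dist}(g,C)\ge x)\le e^{-x^2/2}$.

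For a finite nonempty $W$, the minimax theorem on $\operatorname{span}W$ gives

$$
D_{W,t}(z):=\min_{\|h\|\le t}\max_{w\in W}|z(w)-\langle w,h\rangle|=\max_{u\in\bar W}\{z(u)-t\|u\|\}.\tag{8}
$$

This function is 1-Lipschitz in $z\in\operatorname{span}W$. The minimizing $h$ is feasible in (3) with $s=D_{W,t}(z)$. Hence, whenever $|W|\le e^k$,

$$\mathbb E\,\Phi_W(\xi)\le G(k,t)^2+1+\kappa^2t^2.\tag{9}$$

If $(h,s)$ is feasible for $z$, then $(h+\theta,s)$ is feasible for $z+\theta$. Therefore

$$\Phi_W(z+\theta)^{1/2}\le\Phi_W(z)^{1/2}+\kappa\|\theta\|.\tag{10}$$

### A.1 Selecting the constraints

**Lemma 1 (Constraint selection).** *Let $\lambda=1+G(k,t)$ and $\kappa=\lambda/t$, and let $N\le e^k$ be a positive integer. There is a set $W\subset V$ with $|W|<N$ such that, for every $v\in V$, the violation*

$$\varphi_v(z)=\big(|z(v)-\langle v,h_W(z)\rangle|-s_W(z)\big)_+$$

*satisfies $\mathbb E\,\varphi_v(\xi)^2\le2(\lambda^2+t^2)/N$.*

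*Proof.* By (9), $\mathbb E\,\Phi_W(\xi)\le2\lambda^2$ whenever $|W|\le N$. Start from $W=\emptyset$, for which $\Phi_W=0$. Add an element of $V$ whenever doing so raises $\mathbb E\,\Phi_W(\xi)$ by more than $2\lambda^2/N$. This process stops after fewer than $N$ additions.

Fix $v\in V$. Let $(h,s)$ and $(h',s')$ solve (3) for the final $W$ and for $W\cup\{v\}$, with values $\Phi$ and $\Phi'$. In the norm $(s^2+\kappa^2\|h\|^2)^{1/2}$, the pair $(h,s)$ is the minimum-norm point of a closed convex set that contains $(h',s')$. Thus

$$(s'-s)^2+\kappa^2\|h'-h\|^2\le\Phi'-\Phi.$$

The pair $(h',s')$ satisfies the constraint for $v$, and $\|v\|\le1$. By Cauchy–Schwarz,

$$\varphi_v^2\le\big(|s'-s|+\|h'-h\|\big)^2\le(1+\kappa^{-2})(\Phi'-\Phi).$$

By the stopping rule, the expectation at $z=\xi$ is at most $(1+\kappa^{-2})\,2\lambda^2/N=2(\lambda^2+t^2)/N$. ∎

### A.2 Part (a): the upper bound

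Apply Lemma 1 with $k=4r^2$ and $N=\lceil e^{3r^2}\rceil$. Our assumptions give $e^{r^2}t^2\le N\le e^k$. Write $\theta=f^\star-f_0$ and $\zeta=\xi+\xi'$, so that

$$\hat f-f^\star=\mathbb E'h_W(\theta+\zeta)-\theta.$$

**Prediction error.** The process $\zeta$ has the law of $\sqrt2\,\xi$, so homogeneity gives $\mathbb E\,\Phi_W(\zeta)\le4\lambda^2$. Since $\kappa\|\theta\|\le\kappa r\le\lambda$, inequality (10) gives $\mathbb E\,\Phi_W(\theta+\zeta)\le9\lambda^2$. Hence

$$\mathbb E\|h_W(\theta+\zeta)\|^2\le9t^2,\qquad\mathbb E\,s_W(\theta+\zeta)^2\le9\lambda^2.\tag{11}$$

Jensen's inequality yields $\mathsf{Pred}\le3t+r\le4t$.

**Plug-in error.** Fix $v\in V$. Since $\mathbb E'\xi'(v)=0$,

$$\langle v,\hat f-f^\star\rangle=\xi(v)-\mathbb E'\big[(\theta+\zeta)(v)-\langle v,h_W(\theta+\zeta)\rangle\big].$$

Consequently,

$$|\langle v,\hat f-f^\star\rangle|\le|\xi(v)|+\mathbb E's_W(\theta+\zeta)+\mathbb E'\varphi_v(\theta+\zeta).\tag{12}$$

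Conditional on $(\xi,\theta)$, the process $\xi'$ is still isonormal. A Gaussian change of measure and Cauchy–Schwarz give

$$
\mathbb E'\varphi_v(\theta+\xi+\xi')=\mathbb E'\Big[\varphi_v(\xi+\xi')\,e^{\xi'(\theta)-\|\theta\|^2/2}\Big]\le e^{r^2/2}\big(\mathbb E'\varphi_v(\zeta)^2\big)^{1/2}.
$$

The right side no longer depends on the pilot. By homogeneity and Lemma 1, its second moment is at most

$$\frac{4e^{r^2}(\lambda^2+t^2)}N\le4\Big(\frac{\lambda^2}{t^2}+1\Big)\le8\lambda^2.$$

With (11) and (12), this gives $\mathsf{Plug}\le1+3\lambda+\sqrt8\,\lambda\le7\lambda$. ∎

### A.3 Part (b): the lower bound

Suppose a correction has $\mathsf{Pred}\le t$ and $\mathsf{Plug}\le b$ for all $f^\star$ and all $r$-pilots. Write it as $\hat f=f_0+T(f_0,Z-f_0)$. Fix a nonempty $W\subset V$ with $|W|\le e^{4r^2}$, and let $\Pi$ be the projection onto $E=\operatorname{span}W$.

We first average out the location of the pilot, as in the Hunt–Stein argument. We then use isoperimetry as in lower bounds for adversarial robustness [10].

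**Averaging the correction.** Take the following three objects to be independent.

- The vector $g$ is standard Gaussian on $E$.
- The process $\zeta$ is centered Gaussian with covariance $I-\Pi/16$, so $g/4+\zeta$ is isonormal.
- The vector $U$ is uniform on the ball of radius $L$ in $E$, where $(1+r/L)^{\dim E}\le2$.

For $y\in E$, define

$$S(y)=4\,\mathbb E\,\Pi\,T(U,\,y/4+\zeta).$$

The choice $f_0=f^\star$, averaged over $f^\star=U$, shows that $\mathbb E\|T(U,\xi)\|^2\le t^2$. The law of $y/4+\zeta$ has a density with respect to that of $\xi$. This density is continuous in $y$, and it is uniformly bounded for $y$ in a bounded set. Thus $S$ is finite and continuous. By Jensen's inequality,

$$\mathbb E\|S(g)\|^2\le16t^2.\tag{13}$$

**Allowing a perturbation.** Let $\Delta=\Delta(g)\in E$ be measurable with $\|\Delta\|\le4r$. Take the noise to be $\xi=g/4+\zeta$. For every $f^\star$, the element $f_0=f^\star-\Delta/4$ is an $r$-pilot, and

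$$\hat f-f^\star=T\big(f_0,\,(g+\Delta)/4+\zeta\big)-\Delta/4.$$

Draw $f^\star$ independently and uniformly from the ball of radius $L+r$ in $E$. Given $(g,\zeta)$, the pilot is uniform on a ball that contains the support of $U$ and has at most twice its volume. For each $w\in W$, it follows that

$$\mathbb E\big\langle w,\,T(U,(g+\Delta)/4+\zeta)-\Delta/4\big\rangle^2\le2b^2.$$

Jensen's inequality over $(U,\zeta)$ gives $\mathbb E\langle w,S(g+\Delta)-\Delta\rangle^2\le32b^2$. Since $\mathbb E\langle w,g\rangle^2\le1$,

$$\mathbb E\big\langle w,\,(g+\Delta)-S(g+\Delta)\big\rangle^2\le(1+\sqrt{32}\,b)^2.\tag{14}$$

**Applying isoperimetry.** Put $a=\sqrt2+8b$ and

$$B_w=\{y\in E:|\langle w,y-S(y)\rangle|\ge a\}.$$

This set is closed. If it is nonempty, let $g+\Delta$ be the lexicographically first nearest point of $B_w$ when $\operatorname{dist}(g,B_w)\le4r$, and let $\Delta=0$ otherwise. Markov's inequality and (14) give

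$$\mathbb P(\operatorname{dist}(g,B_w)\le4r)\le1/2.$$

Apply the isoperimetric inequality to $C=\{y:\operatorname{dist}(y,B_w)\ge4r\}$. Every point of $B_w$ is at distance at least $4r$ from $C$, so $\mathbb P(g\in B_w)\le e^{-8r^2}$.

A union bound shows that $g$ lies in some $B_w$ with probability at most $e^{-4r^2}<1/4$. By (13), $\mathbb P(\|S(g)\|>8t)\le1/4$. With probability greater than $1/2$, the choice $h=S(g)$ in (8) therefore gives $D_{W,8t}(g)\le a$. This function is 1-Lipschitz, so its mean is at most $a+1\le8b+3$. Taking the supremum over $W$ proves $G(4r^2,8t)\le8b+3$. ∎

## Appendix B Proof of Theorem 2

Section B.1 proves a finite-sample lower bound on the bias and shows how to combine such bounds in one model. Sections B.2–B.4 apply these tools to the three parts.

### B.1 Two lemmas

**Lemma 2 (Bias on a packing).** *Consider either experiment, with $0<\eta\le\rho$ and $n\rho^2\ge1$. Let $\mathcal S\subset\beta\bar V$ be a finite set of regression functions with norms at most $\eta$ and pairwise distances at least $\eta/2$. Suppose $\log|\mathcal S|>260n\rho^2$. Then every estimator with $\mathsf{Pred}\le\rho$ on $\mathcal S$ has $\mathsf{Plug}\ge\eta^2/(32\beta)$ at some point of $\mathcal S$.*

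*Proof.* Suppose otherwise, and write $m(f)=\mathbb E_f\hat f$. Then $|\langle u,m(f)-f\rangle|\le\eta^2/(32\beta)$ for all $u\in\bar V$ and $f\in\mathcal S$. For distinct $f,f'\in\mathcal S$, we have $f-f'\in2\beta\bar V$, and so

$$\langle f-f',\,m(f)-m(f')\rangle\ge\|f-f'\|^2-\eta^2/8\ge\tfrac12\|f-f'\|^2.$$

Thus $\|m(f)-m(f')\|\ge\eta/4$.

Run the estimator on $N=\lceil128\rho^2/\eta^2\rceil$ independent data sets and average the outputs. The mean squared distance of this average from $m(f)$ is at most $\rho^2/N\le\eta^2/128$. With probability at least $1/2$, the distance is below $\eta/8$, and the nearest mean then identifies $f$.

By (2) and Fano's inequality [21], no rule identifies a uniform element of $\mathcal S$ with probability above $(Nn\eta^2+\log2)/\log|\mathcal S|$. Therefore

$$\log|\mathcal S|\le256n\rho^2+2n\eta^2+2\log2\le260n\rho^2,$$

which is a contradiction. ∎

Let $M(\delta)\le\infty$ be the supremum of the sizes of $\delta$-separated subsets of $\{u\in\bar V:\|u\|\le2\delta\}$. Scale a finite such subset by $\beta=\eta/(2\delta)$. Under the conditions of Lemma 2, we obtain

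$$\log M(\delta)>260n\rho^2\quad\Longrightarrow\quad\mathsf{Plug}\ge\eta\delta/16\ \text{ at some point of the scaled set.}\tag{15}$$

By convexity, $M$ is nonincreasing. For $x\in\bar V$, the map $u\mapsto(u-x)/2$ sends the points of $\bar V$ within $2\delta$ of $x$ to points of $\bar V$ with norm at most $\delta$. A maximal $\delta$-separated set is a $\delta$-cover, so

$$H(\delta)\le H(2\delta)+\log M(\delta/2).\tag{16}$$

Since $H(1)=0$, summing over dyadic scales shows that $\log M(\delta)=O(\delta^{-2})$ implies $H(\delta)=O(\delta^{-2})$.

**Lemma 3 (Combining scales).** *Let $r_j,A_j\to\infty$. Let $\mathcal S_j$ be finite sets with norms at most $r_j$, consisting of bounded functions in the sampling experiment. Suppose that, for each $j$ and all large $n$, every estimator with $\mathsf{Pred}\le A_jr_j/\sqrt n$ on $n^{-1/2}\mathcal S_j$ has $\mathsf{Plug}\ge A_j/\sqrt n$ somewhere on this set. Then the plug-in property fails in a compact, convex, symmetric model.*

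*Proof.* Pass to a subsequence for which $E_j=\operatorname{span}(\mathcal S_1\cup\dots\cup\mathcal S_{j-1})$ has dimension at most $r_j^2$. Choose $n_j$ increasing so quickly that the hypothesis applies and $\eta_j=r_j/\sqrt{n_j}$ decreases to zero. In the sampling experiment, also require the functions in $n_j^{-1/2}\mathcal S_j$ to be bounded by 1.

Let $\mathcal F$ be the closed absolutely convex hull of $\bigcup_jn_j^{-1/2}\mathcal S_j$. It is bounded and lies within $\eta_j$ of $E_j$ for every $j$, so it is compact.

At sample size $n_j$, use $Z$ to estimate the coordinates of $f^\star$ in an orthonormal basis of $E_j$. The squared prediction error is at most $\eta_j^2+\dim E_j/n_j\le2\eta_j^2$. Every rate-optimal sequence of estimators therefore has $\mathsf{Pred}\le A_j\eta_j$ on $\mathcal F$ for large $j$. The hypothesis gives $\sqrt{n_j}\sup_{\mathcal F}\mathsf{Plug}\ge A_j\to\infty$. ∎

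### B.2 Part (a): necessity

Suppose $H(\delta)$ is not $O(\delta^{-2})$. By (16), there are $\delta_j\to0$ with $\delta_j^2\log M(\delta_j)\to\infty$, where infinite values are allowed. Choose $A_j\ge1$ tending to infinity so slowly that $r_j=16A_j/\delta_j$ satisfies $260A_j^2r_j^2<\log M(\delta_j)$ for large $j$.

Take a finite $\delta_j$-separated subset of $\{u\in\bar V:\|u\|\le2\delta_j\}$ whose log-cardinality exceeds $260A_j^2r_j^2$. Multiply it by $r_j/(2\delta_j)$ to obtain $\mathcal S_j$. For large $n$, the elements of $n^{-1/2}\mathcal S_j$ are valid regression functions.

Apply (15) with $\eta=r_j/\sqrt n$ and $\rho=A_j\eta$. Since $\eta\delta_j/16=A_j/\sqrt n$, the hypothesis of Lemma 3 holds. ∎

### B.3 Part (b): sufficiency

Suppose $G(k,A\sqrt k)\le C_0$ for all $k\ge1$. Since $G$ is nonincreasing in its second argument, we may take $A\ge1$. We again rescale to $n=1$.

**The entropy is bounded.** For large $r$, apply Theorem 1(a) with $t=2Ar$ and $f_0=0$. The resulting estimator has $\mathsf{Pred}\le8Ar$ and $\mathsf{Plug}\le7(1+C_0)$ whenever $\|f^\star\|\le r$. Using (15) with $\eta=r$ and $\delta=128(1+C_0)/r$, we get $\log M(\delta)\le260(8Ar)^2$. Hence $H(\delta)=O(\delta^{-2})$. In particular, there is $C_1\ge1$ such that $V$ contains a $\delta$-net of itself of size at most $\exp(C_1\delta^{-2})$ for every $\delta\le1$.

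**Correcting a minimax estimator.** Let $r$ be the rescaled minimax rate of a model, and let $f_0$ have $\mathsf{Pred}\le2r$ on it. If $r\le1$, then $f_0$ already has $\mathsf{Plug}\le2$.

Otherwise, let $W\subset V$ be a $(1/r)$-net of size at most $e^k$, where $k=C_1r^2$. Set $t=A\sqrt k$, $\kappa=1/t$, and $\hat f=f_0+h_W(Z-f_0)$. By (9) and (10), $\mathbb E\,\Phi_W(Z-f_0)$ is bounded by a constant. Thus $\mathsf{Pred}=O(r)$ and $\mathbb E\,s_W(Z-f_0)^2=O(1)$. If $w\in W$ is within $1/r$ of $v\in V$, then

$$|\langle v,\hat f-f^\star\rangle|\le r^{-1}\|\hat f-f^\star\|+s_W(Z-f_0)+|\xi(w)|.$$

Each term has bounded second moment, so $\mathsf{Plug}=O(1)$. ∎

### B.4 Part (c): the critical order

The ball in Corollary 2 with $\mu_j=1/j$ is universal, and the proof of that corollary does not use part (c). This ball has $H(\delta)=O(\delta^{-2})$ by part (a). It contains an $m$-dimensional ball of radius $m^{-1/2}$ for every $m$, which gives the matching lower bound.

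For the second family, let $(e_x)$ be orthonormal vectors indexed by the nodes of the infinite binary tree. Write $|x|$ for the depth of $x$, and $x|i$ for its ancestor at depth $i$. Let $V$ consist of the vectors

$$v_x=\frac12\sum_{i=0}^{|x|}\frac{e_{x|i}}{1+i}.$$

Lifshits [17, Theorems 1 and 2, with $\beta=2$] proves that the $m$-th dyadic entropy number of $\bar V$ is of order $m^{-1/2}$. Equivalently, $H(\delta)\asymp\delta^{-2}$. We show that $V$ is not universal by hiding a signal along a random path, as in [1].

Take $n=1$ and a large integer $J$. For a node $x$ at depth $J^2$, define

$$\theta_x=\frac12\sum_{i=J+1}^{J^2}e_{x|i},\qquad u_x=2(v_x-v_{x|J})=\sum_{i=J+1}^{J^2}\frac{e_{x|i}}{1+i}.$$

Then $\|\theta_x\|\le J$, $u_x\in4\bar V$, and $\langle u_x,\theta_x\rangle=\frac12\log J+O(1)$.

Let $x,x'$ be independent uniform nodes at depth $J^2$, and let $\ell$ count their common ancestors at depths greater than $J$. For $i\ge1$, we have $\mathbb P(\ell=i)\le2^{-J-i}$. Also, $\langle\theta_x,\theta_{x'}\rangle=\ell/4$ and $0\le\langle u_x,u_{x'}\rangle\le\mathbf 1\{\ell\ge1\}$.

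Let $Q$ be the average over $x$ of $u_x\,d\mathbb P_{\theta_x}/d\mathbb P_0$. Then

$$\mathbb E_0\|Q\|^2=\mathbb E_{x,x'}\big[\langle u_x,u_{x'}\rangle e^{\ell/4}\big]\le2^{-J}\sum_{i\ge1}(e^{1/4}/2)^i\le2^{1-J}.$$

Suppose an estimator has $\mathsf{Pred}\le J^2$ at $f^\star=0$. The average over $x$ of $\mathbb E_{\theta_x}\langle u_x,\hat f\rangle$ equals $\mathbb E_0\langle Q,\hat f\rangle$, which is at most $2^{(1-J)/2}J^2=o(1)$. For some $x$, the bias along $u_x$ therefore has magnitude at least $\frac12\log J-O(1)$. Since $u_x\in4\bar V$, we obtain $\mathsf{Plug}\ge\frac1{10}\log J$ at $\theta_x$ for large $J$.

Rescaling gives the corresponding statement for every $n$. Lemma 3 applies with $\mathcal S_J=\{0\}\cup\{\theta_x:|x|=J^2\}$, $r_J=J$, and $A_J=\frac1{10}\log J$. ∎

## Appendix C Proofs of the Corollaries

### C.1 Proof of Corollary 1

**Finite VC dimension.** We use the standard minimum-distance argument. The maximal inequality for VC classes [23, Theorems 2.6.4 and 2.14.1] gives

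$$\mathbb E\sup_{v\in V}\big(Z(v)-\langle v,f^\star\rangle\big)^2=O(1/n),$$

uniformly in $f^\star$. If $\varepsilon_n=0$, the model is a single point and there is nothing to prove. Otherwise, let $f_0$ be rate-optimal, and let $\hat f$ minimize, to within 1 and over a countable dense subset of $\mathcal H$, the continuous objective

$$\varepsilon_n^{-1}\|f-f_0\|+\sqrt n\,\sup_{v\in V}|Z(v)-\langle v,f\rangle|.$$

Its value at $f^\star$ has bounded second moment, so its value at $\hat f$ does too. The triangle inequality gives both required bounds.

**Infinite VC dimension.** Choose shattered sets $C_i$ with $|C_i|=4^i$, and let $P=\sum_{i\ge1}2^{-i}\,\mathrm{Unif}(C_i)$. For $i\ge2$, the Varshamov–Gilbert bound [21] gives $2^{4^i/8}$ members of the class that differ pairwise on at least one eighth of $C_i$. Their indicators are $(2^{-i}/8)^{1/2}$-separated in $L_2(P)$. At $\delta=\frac13(2^{-i}/8)^{1/2}$, we therefore have $\delta^2H(\delta)\ge c\,2^i$. By Theorem 2(a), $V$ is not universal for this $P$. ∎

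### C.2 Proof of Corollary 2

Given an estimator $f_0$, replace its first $m$ coordinates by $Z(\phi_1),\dots,Z(\phi_m)$. The resulting estimator satisfies

$$
\mathsf{Pred}^2\le\mathsf{Pred}(f_0)^2+m/n,\qquad\mathsf{Plug}\le\sqrt{\mu_{m+1}}\ \mathsf{Pred}(f_0)+n^{-1/2}.
$$

If $\mu_j=O(1/j)$, take a rate-optimal $f_0$ and $m=\lfloor n\varepsilon_n^2\rfloor$. This proves universality.

Conversely, $V$ contains an $m$-dimensional ball of radius $\sqrt{\mu_m}$. Comparing volumes gives $H(\sqrt{\mu_m}/2)\ge m\log2$. If $V$ is universal, Theorem 2(a) then yields $\mu_m=O(1/m)$. ∎

### C.3 Proof of Corollary 3

By (7), $G(k,t)=O(k^{1/2-1/p})$. Theorem 1(a) with $\rho=\varepsilon$ gives the upper bound.

For the lower bound, choose an integer $\ell$ such that $H(2^\ell\delta)\le H(\delta)/2$ for all small $\delta$. By (16) and the monotonicity of $M$, we have $H(\delta)/2\le\ell\log M(\delta/2)$. Thus $\log M(\delta)\ge c\,\delta^{-p}$ for small $\delta$.

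Apply (15) with $\eta=\varepsilon$, $\rho=A\varepsilon$, and $\delta=c'(n\varepsilon^2)^{-1/p}$ for a sufficiently small constant $c'$. This gives $\mathsf{Plug}\ge\varepsilon\delta/16$. Every function in the packing has norm at most $\varepsilon$, so $f_0=0$ is an $\varepsilon$-pilot for all of them. ∎

### C.4 Proof of Corollary 4

For the upper bound, estimate the first $m=\lfloor n\rho^2/2\rfloor$ coordinates by $Z$ and set the others to zero. The assumption on $\rho$ gives

$$\mathsf{Pred}^2\le(m+1)^{-2\alpha/d}+m/n\le\rho^2,\qquad\mathsf{Plug}\le(m+1)^{-(\alpha+\gamma)/d}+n^{-1/2}.$$

For the lower bound, take $m=\lceil400n\rho^2\rceil$ and $\eta=m^{-\alpha/d}\le\rho$. The ball of radius $\eta$ in the first $m$ coordinates lies in $\mathcal F$. It also lies in $\beta V$ for $\beta=\eta m^{\gamma/d}$. By a volume comparison, it contains an $(\eta/2)$-separated set of size at least $2^m$, and $m\log2>260n\rho^2$. Lemma 2 gives $\mathsf{Plug}\ge m^{-(\alpha+\gamma)/d}/32$.

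Finally, Le Cam's two-point bound for $f^\star=\pm n^{-1/2}\phi_1$ and $v=\phi_1$ gives the term of order $n^{-1/2}$. ∎
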